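# The Restricted Isometry Property from One Random Test Vector

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of the theorem of Baraniuk, Davenport, DeVore, and Wakin that Johnson-Lindenstrauss concentration implies the Restricted Isometry Property. If a random $n\times N$ matrix preserves the length of each fixed vector except with probability exponentially small in $n$, then, with exponentially small failure probability, it nearly preserves the lengths of all $k$-sparse vectors, provided $k\log(eN/k)\le cn$. Here $c$ depends only on the accuracy and the concentration rate. The proof replaces the usual covering argument by the parallelogram law, which shows that a matrix that distorts $x$ must also distort, by a third as much, one of $y-x$, $y$, $y+x$ whenever $\|y\|\le\|x\|$. It then suffices to test the matrix on a single random sparse vector.

## 1 Introduction

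Random matrices are useful in dimension reduction because they nearly preserve lengths. The *Johnson-Lindenstrauss (JL) lemma* [11] asks for this on a finite set, where concentration and a union bound suffice. *Compressed Sensing* (CS) [7, 8] asks for it on the infinite set of sparse vectors, a requirement known as the *Restricted Isometry Property* (RIP).

Baraniuk, Davenport, DeVore, and Wakin [2, Theorem 5.2] showed that the concentration inequality behind the JL lemma already implies the RIP. Mendelson, Pajor, and Tomczak-Jaegermann [13] gave a related argument at about the same time. These proofs, and the later streamlined versions in [16, Proposition 5.66] and [9, Chapter 9], reduce to a finite set by means of a net.

The aim of this note is to prove the theorem without that reduction. We show that a matrix that fails the RIP must distort a definite, exponentially small, fraction of all sparse vectors. Concentration says that the average fraction is much smaller still, so such matrices are rare. The tools are the parallelogram law, the behavior of volume under translation and dilation, and Fubini's theorem.

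Sections 2 and 3 recall the RIP, the concentration inequality, and the existing proofs. Section 4 contains the new proof. Section 5 compares it with earlier work and credits the ideas on which it draws.

## 2 Compressed Sensing (CS)

Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm. For $T\subset\{1,\dots,N\}$, let $X_T$ be the space of vectors in $\mathbb R^N$ supported in $T$. An $n\times N$ matrix $\Phi$ has the *RIP of order $k$ with constant $\delta$* if

$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2\qquad\text{for all }x\in X_T,\ \#T\le k. \tag{2.1}$$

If this holds at order $2k$ with $\delta<\sqrt2-1$, then $\ell_1$ minimization recovers every $x\in\mathbb R^N$ from $\Phi x$ with Euclidean error at most $C(\delta)\|x\|_{\ell_1}/\sqrt k$ [6]. For $n<N$, matrices with $k$ of the order $n/(\log(N/n)+1)$ therefore give the optimal upper bound for the Gelfand $n$-width of the $\ell_1^N$ ball in $\ell_2^N$, due to Kashin and to Garnaev and Gluskin [10]. See [2, Sections 2 and 3] for this background, none of which is used in our proof.

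We say that $\Phi$ *$\epsilon$-distorts* a vector $z$ if

$$\big|\,\|\Phi z\|^2-\|z\|^2\big|>\epsilon\|z\|^2. \tag{2.2}$$

This condition is unchanged when $z$ is multiplied by a nonzero scalar. For $k\le N$, property (2.1) fails exactly when $\Phi$ $\delta$-distorts a vector in some $X_T$ with $\#T=k$.

## 3 The Johnson-Lindenstrauss (JL) concentration inequality

Our only hypothesis on the random $n\times N$ matrix $\Phi$ is that, for each fixed $z\in\mathbb R^N$,

$$\Pr(\Phi\ \epsilon\text{-distorts }z)\le 2e^{-na(\epsilon)},\qquad 0<\epsilon<1, \tag{3.1}$$

where $a(\epsilon)>0$. The entries of $\Phi$ need not be independent. The hypothesis of [2, Theorem 5.2] gives (3.1) with

$$a(\epsilon)=\epsilon^2/4-\epsilon^3/6. \tag{3.2}$$

This rate holds for matrices with independent $\mathcal N(0,1/n)$ entries, for those with independent uniform $\pm1/\sqrt n$ entries, and for the sparse matrices of Achlioptas [1].

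The simplest earlier route from (3.1) to (2.1) that we know is the one in [16]. On each $X_T$ it has four steps:

1. Choose a maximal $1/4$-separated subset of the unit sphere and check that it is a net.
2. Bound its size by $9^k$ by packing disjoint balls [16, Lemma 5.2].
3. Apply (3.1) and a union bound to the net.
4. Return from the net to the sphere. For this, identify the largest distortion with the norm of a symmetric operator, approximate an extremal vector by a net point, and solve the resulting inequality, in which the unknown norm appears on both sides [16, Lemma 5.4].

A second union bound then runs over $T$.

## 4 RIP via the parallelogram law

We begin with a deterministic statement about one matrix and one subspace.

**Lemma 4.1** *Let $X\subset\mathbb R^N$ be a subspace of dimension $k\ge1$ with unit ball $B$, and let $\delta>0$. If a matrix $\Phi$ $\delta$-distorts some vector of $X$, then it $(\delta/3)$-distorts at least a fraction $2^{-k}/3$ of the ball $2B$, measured by $k$-dimensional volume.*

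**Proof:** Put $q(z):=\|\Phi z\|^2-\|z\|^2$, and take a unit vector $x\in X$ with $|q(x)|>\delta$. Let $D$ be the set of $(\delta/3)$-distorted points of $2B$. For every $y\in B$, the points $y-x$, $y$, $y+x$ lie in $2B$, and at least one of them lies in $D$. Otherwise the parallelogram law would give

$$
\begin{aligned}
2|q(x)|&=|q(y+x)+q(y-x)-2q(y)|\\
&\le\tfrac\delta3\big(\|y+x\|^2+\|y-x\|^2+2\|y\|^2\big)=\tfrac\delta3\big(2+4\|y\|^2\big)\le2\delta.
\end{aligned}\tag{4.1}
$$

Thus the three translates $D+x$, $D$, $D-x$ cover $B$, and $3\operatorname{vol}(D)\ge\operatorname{vol}(B)=2^{-k}\operatorname{vol}(2B)$. □

**Theorem 4.2** *Let $0<\delta<1$ and $1\le k\le N$. Let $\Phi$ be a random $n\times N$ matrix satisfying (3.1), and put $a:=a(\delta/3)$. Then the probability $P$ that $\Phi$ fails the RIP (2.1) satisfies*

$$P\le 6\cdot2^k\binom Nk e^{-an}. \tag{4.2}$$

*In particular, the RIP holds with probability at least $1-e^{-an/2}$ whenever*

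$$k\log(eN/k)\le an/8. \tag{4.3}$$

**Proof:** Independently of $\Phi$, choose a uniformly random set $T$ of $k$ indices, and then a uniformly random point $z$ in the ball of radius $2$ about the origin of $X_T$. Let $E$ be the event that $\Phi$ $(\delta/3)$-distorts $z$. Since (2.2) defines an open set of pairs $(\Phi,z)$, Fubini's theorem lets us estimate $\Pr(E)$ by fixing either $z$ or $\Phi$.

For each fixed $z$, the probability of $E$ is at most $2e^{-an}$, by (3.1). For each fixed $\Phi$ that fails the RIP, at least one of the $\binom Nk$ spaces $X_T$ contains a $\delta$-distorted vector, so by Lemma 4.1 the probability of $E$ is at least $\binom Nk^{-1}2^{-k}/3$. Hence

$$\frac{P}{3\cdot2^k\binom Nk}\le\Pr(E)\le2e^{-an},$$

which is (4.2). Finally, since $\binom Nk\le(eN/k)^k$ and $12<e^3$, condition (4.3) gives

$$6\cdot2^k\binom Nk\le(12eN/k)^k\le(eN/k)^{4k}\le e^{an/2}.\qquad\square$$

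The proof is now complete. The remarks below put the result in the forms stated in [2].

**The range of $k$.** If $k\le N/2$, then $\log(eN/k)\le\frac52\log(N/k)$. So for these $k$ the RIP holds with probability at least $1-e^{-c_1n}$ whenever

$$k\le c_0\,n/\log(N/k), \tag{4.4}$$

where $c_0=a/20$ and $c_1=a/2$. This is [2, Theorem 5.2]. For the rate (3.2) we have $a=\delta^2/36-\delta^3/162\ge\delta^2/50$, so one may take $c_0=\delta^2/1000$ and $c_1=\delta^2/100$.

The restriction $k\le N/2$ is not written in [2]. However, with constants depending only on $\delta$, (4.4) cannot be sufficient for $k$ arbitrarily close to $N$. To see this, take $n\ge1/c_0$, $N\ge n+2$, and $k=N-1$. Then $k\log(N/k)\le1$, so (4.4) holds. Yet $k>n$, so every $n\times N$ matrix annihilates a nonzero $k$-sparse vector. Condition (4.3) is valid for all $k\le N$, and its logarithm is the one that appears in the proof in [2].

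For $n\le N$, the theorem also covers the range needed for $n$-widths:

$$k\le c_0'\,n/(\log(N/n)+1),\qquad c_0':=\min\{1,(a/16)^2\}.$$

Indeed, in this range $t:=k/n\le c_0'\le1$. Using $t\log(1/t)\le\sqrt t$, we get

$$\tfrac kn\log(eN/k)=t\log(eN/n)+t\log(1/t)\le c_0'+\sqrt{c_0'}\le a/8.$$

**Universality.** As in [2], the choice of basis plays no role. If $\Psi$ is a fixed orthogonal matrix, then $\Phi\Psi$ satisfies (3.1), because $\|\Psi z\|=\|z\|$. Theorem 4.2 therefore applies to $\Phi\Psi$. Under (4.3), a union bound gives the RIP simultaneously in any $M\le e^{an/4}$ fixed orthonormal bases, with probability at least $1-e^{-an/4}$.

## 5 Discussion

The argument of Section 4 constructs no net and has no approximation error to absorb. It needs no operator norm or extremal vector, since any distorted vector serves as $x$. It also treats the two inequalities in (2.1) together. What remains of the covering argument is a single comparison between the volumes of two concentric balls.

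The simplification does not cost anything in the constants. In the proof of Lemma 4.1, let $y$ range over $rB$ for any $r>0$, replace $2B$ by $(1+r)B$, and replace $\delta/3$ by $\epsilon=\delta/(1+2r^2)$. The right side of (4.1) is still $\epsilon(2+4r^2)=2\delta$, and the fraction becomes $(1+1/r)^{-k}/3$. Drawing $z$ from the ball of radius $1+r$ then gives

$$P\le3\,(1+1/r)^k\binom Nk\cdot2e^{-na(\delta/(1+2r^2))}. \tag{5.1}$$

For a single $k$-dimensional subspace, the same bound holds without the binomial coefficient. With $r=1/\sqrt2$ we use concentration at accuracy $\delta/2$, as do [2, Lemma 5.1] and the $1/4$-net proof. Their factors $(12/\delta)^k$ and $9^k$ are replaced by $3(1+\sqrt2)^k$, which is smaller for every $k\ge1$.

We have not found this proof in the literature, but its ingredients have precedents.

- The closest probabilistic argument is the variational, or PAC-Bayesian, method of Catoni and coauthors, applied to random matrices by Oliveira [14] and Zhivotovskiy [17]. The proof of [17, Proposition 2] also avoids nets by comparing a translated ball with a larger one, and it meets the same volume ratio $(1+1/r)^k$. It uses entropy duality and moment generating functions, for matrices with independent subgaussian rows. Lemma 4.1 needs neither tool, and it applies directly to the tail bound (3.1).
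- Lemma 4.1 is an inequality of Remez type. With a larger constant in place of $3$, it follows from the multivariate Remez inequality of Brudnyi and Ganzburg [5]. Barvinok [3] likewise bounds maxima of polynomials by high moments.
- The use of a symmetric pair $y\pm x$ to move a large value to an arbitrary center $y$ appears in Sokal's proof of the uniform boundedness theorem [15].
- Recovering a polynomial at a given point from its values at a few randomly shifted points is the self-correction idea of Lipton [12] and of Blum, Luby, and Rubinfeld [4].

The contribution here is the observation that the three-point identity in (4.1), followed by one average, is enough to pass from JL concentration to the RIP.
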